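# A sharp threshold for the convergence of algorithms for generalized DC programming problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when any algorithm can converge to a stationary point of $\phi+g-h$ in a Hilbert space, where $\phi$ and $g$ are known convex functions and $h$ is convex with an $L$-Lipschitz gradient. When $\phi+g$ is a strongly convex quadratic with Hessian $A$, the exact condition is $L\le\min\sigma_{\rm ess}(A)$. Under this condition, a parametrized Douglas-Rachford algorithm with a projection step converges strongly, from almost every starting point, whenever a stationary point exists. When it is violated, every randomized first-order algorithm almost surely fails to converge to a stationary point, even weakly, on some problem. That problem is coercive, weakly lower semicontinuous and Palais-Smale, and all its stationary points are global minimizers. Without such compactness, no measurable rule with complete knowledge of $h$ can find even a unique stationary point. We also obtain the exact conditions for convex constraints and for pointwise costs on $L^2$.

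## 1 Introduction

Nonconvex models in optimal control and inverse problems are posed in function spaces, and many of them have a difference of convex (DC) structure. We consider the generalized DC problem

$$\min_{x\in\mathcal H}\ F_h(x):=\phi(x)+g(x)-h(x).\tag{1}$$

Here $\mathcal H$ is a real separable Hilbert space, $\phi,g:\mathcal H\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, and $h$ belongs to the class $\mathcal F_L$ of convex functions with an $L$-Lipschitz gradient. The *stationary points* of (1) form the set

$$\Omega(h)=\{x\in\mathcal H:\ \nabla h(x)\in\partial\phi(x)+\partial g(x)\}.$$

In 2022, Chuang, He and Zhang [10] introduced a Douglas-Rachford (DR) method for (1). In 2026, Dixit, Gautam and Grad [11] added inertia and the parametrization of Wang and Wang [20]. Their aim is strong convergence of the whole sequence to a stationary point, assuming only that one exists. Their analysis requires $\phi$ and $g$ to be $\rho$-strongly convex with $2\rho>L$, which makes (1) strongly convex (see Remark 1).

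For nonconvex problems, convergence of the whole sequence is usually derived from the Kurdyka-Łojasiewicz (KL) inequality [4]. In Hilbert spaces a compactness assumption on the iterates is added [13, 16]. Without the KL inequality, particular methods are known to diverge [1, 19], but this leaves open whether a better method converges. Oracle lower bounds [9, 17] do not decide the matter either, because they use a different function for each finite number of iterations.

In this paper we determine, for three basic families of convex parts, exactly when the aim of [11] can be achieved by some algorithm.

| Convex part $\phi+g$ | A convergent algorithm exists if and only if |
|---|---|
| $\frac12\langle Ax,x\rangle$, strongly convex | $L\le\min\sigma_{\rm ess}(A)$ |
| $\rho\Vert x\Vert^2+\iota_C(x)$ | $L\le2\rho$, or $C$ is boundedly compact |
| $\int_0^1j(x(\tau))\,d\tau$, $j$ strongly convex and piecewise $C^2$ | $L\le\inf j''$ |

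When the condition holds, one algorithm converges strongly with probability one on every problem that has a stationary point. It needs neither coercivity nor the KL inequality.

When the condition fails, each algorithm has probability zero of converging weakly to a stationary point on some problem. The objective of that problem is a strongly convex function minus a smooth function with compact gradient. Hence compactness of this kind cannot replace the KL inequality, whatever inertia, line search, memory or randomization is used. To our knowledge, these are the first results that exclude convergence for all algorithms for (1).

Section 2 fixes the notion of algorithm and contains two lemmas. Section 3 presents the convergent method. Sections 4 and 5 contain the impossibility theorems, and Section 6 derives the conditions in the table.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\iota_C$ for the indicator function of $C$. A closed set is *boundedly compact* if its intersection with each closed ball is compact. The essential spectrum of a bounded self-adjoint operator $A$ is $\sigma_{\rm ess}(A)$, and $\min\emptyset=+\infty$. Weak continuity and semicontinuity are meant sequentially. By [5, Theorem 18.15], a differentiable function $h$ belongs to $\mathcal F_L$ if and only if

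$$0\le\langle\nabla h(x)-\nabla h(y),x-y\rangle\le L\|x-y\|^2\qquad\forall x,y\in\mathcal H.\tag{2}$$

Problem (1) satisfies the *Palais-Smale condition* if every sequence with $\operatorname{dist}(\nabla h(x_n),\partial\phi(x_n)+\partial g(x_n))\to0$ has a strongly convergent subsequence.

An *algorithm* draws a seed $\omega$ uniformly from $[0,1]$. At step $n\ge1$ it produces a query $X_n\in\mathcal H$ and an output $Y_n\in\mathcal H$. Both are Borel functions of $\omega$ and of the earlier answers $(h(X_j),\nabla h(X_j))$, $j<n$. These functions may depend on $\phi$, $g$ and $L$ in any way, so all operations involving only $\phi$ and $g$ are free. We call the triple $(\phi,g,L)$

- *solvable* if there is an algorithm whose outputs converge strongly to a point of $\Omega(h)$ with probability one, for every $h\in\mathcal F_L$ with $\Omega(h)\neq\emptyset$;
- *unsolvable* if for every algorithm there is an $h\in\mathcal F_L$ with $\Omega(h)\ne\emptyset$ for which the outputs converge weakly to a point of $\Omega(h)$ with probability zero.

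A random vector in a separable Hilbert space is *diffuse* if its coordinates in some orthonormal basis are independent and have no atoms. The first lemma is a standard use of Asplund's function [3].

**Lemma 1.** *Let $\Phi$ be a proper function on a separable Hilbert space that is bounded below, and let $a$ be diffuse. Almost surely, $\Phi+\frac12\|\cdot-a\|^2$ has at most one minimizer.*

*Proof.* The function $\Theta(a)=\sup_x\{\langle a,x\rangle-\frac12\|x\|^2-\Phi(x)\}$ is finite, convex and continuous, and every minimizer belongs to $\partial\Theta(a)$. Its restriction to a line is differentiable outside a countable set. By Fubini's theorem, almost surely all partial derivatives of $\Theta$ along the basis exist at $a$. They determine all coordinates of a subgradient. ∎

**Lemma 2.** *Let $C\subseteq\mathcal H$ be closed, convex and not boundedly compact. There are $\hat x\in C$, $\hat\delta>0$ and an orthonormal sequence $\{o_n\}_n$ such that $\hat x+\hat\delta o_n\in C$ for all $n$.*

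*Proof.* Choose $x_k\in C$, $k\ge1$, with $x_k\rightharpoonup x_0\in C$ and $\|x_k-x_0\|\ge4\hat\delta>0$. Put

$$u_k=x_k-x_0,\qquad x_*=\sum_{k\ge0}2^{-k-1}x_k,\qquad \hat x=\tfrac12(x_0+x_*).$$

We have $x_*\pm2^{-k-1}u_k\in C$. Hence, for every finite-dimensional subspace $E$ of $U=\operatorname{span}\{u_k\}$, the set $C$ contains a neighborhood of $x_*$ in $x_*+E$.

Suppose that $o_1,\dots,o_{n-1}\in U$ have been chosen, and let $P$ be the orthogonal projection onto their span. Since $Pu_k\to0$, for large $k$ we have $x_*-Pu_k\in C$ and $\|u_k-Pu_k\|\ge2\hat\delta$. Moreover,

$$\hat x+\tfrac12(u_k-Pu_k)=\tfrac12x_k+\tfrac12(x_*-Pu_k)\in C.$$

Take $o_n=(u_k-Pu_k)/\|u_k-Pu_k\|$ and use the convexity of $C$. ∎

**Remark 1.** In [11, Remark 1], strong convexity is produced by adding $\frac\rho2\|\cdot\|^2$ to $\phi$ and $g$, and $\rho\|\cdot\|^2$ to $h$. This replaces $L$ by $L+2\rho$, so it does not produce the inequality $2\rho>L$. Theorem 4 will show that the restriction cannot be removed by changing the algorithm. If $\dim\mathcal H=\infty$ and $\phi=g=\frac\rho2\|\cdot\|^2$, then $(\phi,g,L)$ is unsolvable for every $L>2\rho>0$.

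## 3 Parametrized Douglas-Rachford DC algorithm with projections

In this section we give a strongly convergent algorithm for (1). Let $A_1,A_2$ be bounded, self-adjoint, positive semidefinite operators such that $\phi-\frac12\langle A_1\cdot,\cdot\rangle$ and $g-\frac12\langle A_2\cdot,\cdot\rangle$ are convex. Either operator may be zero. Put $A=A_1+A_2$ and $B_i=A_i-\frac L2\operatorname{Id}$. We make the following assumption.

**(A)** The set $\operatorname{dom}\partial\phi\cap\operatorname{dom}\partial g$ is covered by bounded closed convex sets $D_1\subseteq D_2\subseteq\cdots$, on each of which $w\mapsto\langle Aw,w\rangle-L\|w\|^2$ is weakly lower semicontinuous.

We work with pairs $\zeta=(w,v)\in\mathcal H\times\mathcal H$ and set

$$K_m=D_m\times\{v:\|v\|\le m\},\qquad \mathcal Z=\{(w,v):\ v\in\partial\phi(w),\ \nabla h(w)-v\in\partial g(w)\}.$$

---

**Algorithm 1**

**Input:** $\alpha\in(1,2)$, $0<\beta<(2-\alpha)/L$, and a diffuse random point $\zeta_0=(w_0,v_0)$.

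**For** $n=0,1,\dots$

1. Compute
$$\begin{aligned}u_n&=w_n+\beta v_n,\\ y_n&=\operatorname{prox}_{\beta\phi}(u_n),\\ z_n&=\operatorname{prox}_{\beta g}\big(\alpha y_n-u_n+(2-\alpha)w_n+\beta\nabla h(y_n)\big).\end{aligned}$$
2. With $p_n=(u_n-y_n)/\beta$ and $r_n=(\alpha y_n-u_n+(2-\alpha)w_n-z_n)/\beta$, define
$$\begin{aligned}Q_n(w,v)={}&\langle B_1(y_n-w),y_n-w\rangle+\langle B_2(z_n-w),z_n-w\rangle\\&-\langle p_n-v,y_n-w\rangle-\langle r_n+v,z_n-w\rangle.\end{aligned}$$
3. Take the least $m$ for which $\{\zeta\in K_m:\ Q_j(\zeta)\le0,\ 0\le j\le n\}$ is nonempty. Let $\zeta_{n+1}=(w_{n+1},v_{n+1})$ be a point of this set nearest to $\zeta_0$.

**Output:** $y_n$.

---

**Remark 2.** Step 1 is the parametrized DR step of [11, 20], with the center of the implicit regularization moved from $0$ to $w_n$. For monotone problems, separating a primal-dual pair from the solutions by such a step is the projective splitting of Eckstein and Svaiter [12]. Projecting the initial point to force strong convergence goes back to Haugazeau; see [2, 18].

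Here the cuts are nonconvex quadratics with a common Hessian, and weak closedness takes over the role of convexity. Step 3 does not involve $h$, but it is a global optimization problem and may be expensive. We make no claim of practical efficiency.

The convergence proof rests on three properties of the cuts.

**Lemma 3.** *Let $\gamma=\frac{2-\alpha}{2\beta}-\frac L2>0$. For every $n$:*

*(i) $Q_n(w,v)-\langle Aw,w\rangle+L\|w\|^2$ is a continuous affine function of $(w,v)$;*

*(ii) $Q_n\le0$ on $\mathcal Z$;*

*(iii) $Q_n(\zeta_n)\ge\gamma\big(\|y_n-w_n\|^2+\|z_n-w_n\|^2\big)$.*

*Proof.* (i) The two terms $\langle v,w\rangle$ cancel, and $B_1+B_2=A-L\operatorname{Id}$.

(ii) Step 1 gives

$$p_n\in\partial\phi(y_n),\qquad r_n+\nabla h(y_n)\in\partial g(z_n).\tag{3}$$

For $(w,v)\in\mathcal Z$, the choice of $A_1$ and $A_2$ therefore yields

$$\begin{aligned}\langle p_n-v,y_n-w\rangle&\ge\langle A_1(y_n-w),y_n-w\rangle,\\ \langle r_n+v,z_n-w\rangle&\ge\langle A_2(z_n-w),z_n-w\rangle-\langle\nabla h(y_n)-\nabla h(w),z_n-w\rangle.\end{aligned}$$

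The last inner product is at most $\frac L2(\|y_n-w\|^2+\|z_n-w\|^2)$. Adding the two inequalities proves (ii).

(iii) With $a=y_n-w_n$ and $a'=z_n-w_n$,

$$p_n-v_n=-a/\beta,\qquad r_n+v_n=(\alpha a-a')/\beta.\tag{4}$$

Since $A_1,A_2\ge0$,

$$Q_n(\zeta_n)\ge\frac{\|a\|^2-\alpha\langle a,a'\rangle+\|a'\|^2}{\beta}-\frac L2\big(\|a\|^2+\|a'\|^2\big)\ge\gamma\big(\|a\|^2+\|a'\|^2\big).\qquad∎$$

**Theorem 1.** *Assume (A), and let $h\in\mathcal F_L$ with $\Omega(h)\ne\emptyset$. Then Algorithm 1 is well defined. Almost surely, $\{\zeta_n\}_n$ converges strongly to some $(\bar w,\bar v)\in\mathcal Z$, and $\{y_n\}_n$ and $\{z_n\}_n$ converge strongly to $\bar w\in\Omega(h)$. In particular, $(\phi,g,L)$ is solvable.*

*Proof.* By (A), $\mathcal Z$ meets some $K_m$. By Lemma 3(ii), the index chosen in Step 3 exists and is bounded in $n$. It is also nondecreasing, so from some iteration on it has a constant value $m$. By (A) and Lemma 3(i), the sets in Step 3 are weakly compact. Nearest points therefore exist.

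Put $S=\{\zeta\in K_m:\ Q_j(\zeta)\le0\ \forall j\}$, so that $\mathcal Z\cap K_m\subseteq S$. Let $\zeta_{n_j}\rightharpoonup\bar\zeta=(\bar w,\bar v)$ be any weakly convergent subsequence. Then $\bar\zeta\in S$, and for large $n$

$$\|\zeta_n-\zeta_0\|\le\operatorname{dist}(\zeta_0,S)\le\|\bar\zeta-\zeta_0\|.$$

Consequently $\zeta_{n_j}\to\bar\zeta$, and $\bar\zeta$ is a point of $S$ nearest to $\zeta_0$.

All the generated sequences are bounded, because the proximal mappings and $\nabla h$ are Lipschitz. The functions $Q_n$ thus have a common Lipschitz constant on $K_m$. Lemma 3(iii) and $Q_{n_j}(\bar\zeta)\le0$ give

$$\gamma\big(\|y_{n_j}-w_{n_j}\|^2+\|z_{n_j}-w_{n_j}\|^2\big)\le Q_{n_j}(\zeta_{n_j})-Q_{n_j}(\bar\zeta)\to0.\tag{5}$$

Hence $y_{n_j},z_{n_j}\to\bar w$. By (4), $p_{n_j}\to\bar v$ and $r_{n_j}\to-\bar v$. Passing to the limit in (3) shows that $\bar\zeta\in\mathcal Z$. Thus $\bar\zeta$ is a point of $\mathcal Z\cap K_m$ nearest to $\zeta_0$.

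The sets $\mathcal Z\cap K_1,\mathcal Z\cap K_2,\dots$ do not depend on $\zeta_0$. By Lemma 1, almost surely each of them has at most one point nearest to $\zeta_0$. In that case the whole sequence $\{\zeta_n\}_n$ converges strongly, and (5) holds along the whole sequence.

Finally, the set of choices allowed in Step 3 is weakly compact, and its graph over the data of that step is Borel. Ties can therefore be broken in a Borel way [15, Theorem 18.18], as Section 2 requires. ∎

## 4 Nonexistence of convergent first-order algorithms

In this section we show that, if the class contains a convex problem with a large solution set, then arbitrarily small perturbations of that problem defeat all algorithms. The assumption is the following.

**(B)** There are $\varepsilon\in(0,L)$ and an $\varepsilon$-strongly convex $h_0\in\mathcal F_{L-\varepsilon}$ such that $\phi+g-h_0$ is convex and $\Omega(h_0)$ contains a closed convex set $C$ that is not boundedly compact.

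We use a chain of directions that an algorithm discovers one at a time, as in [9, 17]. Our chain is infinite and its scale rises and falls. After an arbitrarily long stretch of tiny links, a larger link can reverse the slope of the objective along a nearly flat coordinate. This moves the solution by a distance that does not shrink from one reversal to the next.

Fix an orthonormal set $\{e_i:i\ge1\}\cup\mathcal R$, where $\mathcal R$ is countably infinite and contains no $e_i$. Put

$$\Delta=\Big\{\sum_i\alpha_ie_i+\sum_{d\in\mathcal R}\alpha_dd:\ |\alpha_i|\le2^{1-i},\ \alpha_d\ge0,\ \sum_d\alpha_d\le11\Big\}.$$

Let $b$ be the Huber function, defined by $b(0)=0$ and $b'(t)=\max\{-1,\min\{1,t\}\}$. Fix $\Lambda\in C^\infty(\mathbb R)$ with $0\le\Lambda'\le1$, $\Lambda=0$ on $(-\infty,\frac14]$ and $\Lambda'=1$ on $[\frac38,\infty)$.

A *chain* consists of distinct vectors $d_1,d_2,\ldots\in\mathcal R$ and *links* $(s_k,c_k,i_k)$, $k\ge1$, with weights $s_k>0$, real coefficients $c_k$ and integers $i_k\ge1$. A link is *neutral* if $c_k=0$. We require:

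- **(C1)** $s_1=1$, $s_{k+1}/s_k\in\{\frac12,1,2\}$, and $\sum_ks_k\le5$.
- **(C2)** There are $m_i\in\{0,1,\dots,\infty\}$ such that the non-neutral links are exactly the triples $(2^{-i-m},(-1)^m/8,i)$ with integers $i\ge1$ and $1\le m\le m_i$, each occurring once.

Given a chain, define the functions $t_i(x)=2^i\langle x,e_i\rangle$, $\xi_k(x)=\langle x,d_k\rangle$ and

$$a_k=\frac{\xi_k+\xi_{k+1}}{s_k}+c_k\tanh t_{i_k},$$

and set

$$G=\sum_{i\ge1}4^{-i}\Big(b(t_i)+\frac{\tanh t_i}{40}\Big)+\xi_1+\sum_{k\ge1}s_k^2\Lambda(a_k),\qquad f=\tfrac12\|\cdot\|^2-G.\tag{6}$$

**Lemma 4.** *There is an absolute constant $M$ such that, for every chain:*

*(i) $\nabla f$ is $M$-Lipschitz, $G$ is weakly continuous, and $\nabla G(\mathcal H)$ is a relatively compact subset of $\Delta$;*

*(ii) the set of critical points of $f$ is nonempty, compact and convex, and equals $\arg\min f$;*

*(iii) if $m_i<\infty$, then $(-1)^{m_i}t_i(x)>1$ at every critical point $x$.*

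*Proof.* (i) Condition (C2) gives

$$\sum_{k:\,i_k=i}|c_k|s_k^2\le4^{-i}/24.\tag{7}$$

With $\lambda_k=s_k\Lambda'(a_k)\in[0,s_k]$, the gradient of $s_k^2\Lambda(a_k)$ is

$$\lambda_k\big(d_k+d_{k+1}+2^{i_k}s_kc_k\tanh'(t_{i_k})\,e_{i_k}\big),$$

and its norm is at most $2s_k$. The gradient of the $i$-th term of the first series in (6) has norm at most $\frac{41}{40}2^{-i}$. Every term vanishes at $0$ and depends on finitely many coordinates. So the series converge uniformly on bounded sets, and their gradients converge uniformly on $\mathcal H$. It follows that $G$ is $C^1$ and weakly continuous, and that $\nabla G(\mathcal H)$ is relatively compact.

By (7), the coefficient of $e_i$ in $\nabla G$ has modulus at most $(\frac{41}{40}+\frac1{24})2^{-i}\le2^{1-i}$. The coefficients of the $d_k$ are nonnegative, with sum $1+2\sum_k\lambda_k\le11$. Thus $\nabla G(\mathcal H)\subseteq\Delta$.

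The second derivative of $s_k^2\Lambda(a_k)$ in a direction $x'$ is bounded in modulus by an absolute constant times

$$\xi_k(x')^2+\xi_{k+1}(x')^2+|c_k|s_k^2\,t_{i_k}(x')^2.$$

By (7), these quantities sum to at most $2\|x'\|^2$. The first series in (6) has a $2$-Lipschitz gradient. This proves (i).

(ii) and (iii). The equation $x=\nabla G(x)$ places $x$ in the closed span of the $e_i$ and $d_k$. It also gives $\xi_1=1+\lambda_1$ and $\xi_k=\lambda_{k-1}+\lambda_k$ for $k\ge2$. In particular all $\xi_k$ are nonnegative and $a_1\ge\frac78$, so $\lambda_1=s_1$. If $\lambda_{k-1}=s_{k-1}$, then $\xi_k\ge s_k/2$, so $a_k\ge\frac38$ and $\lambda_k=s_k$. Hence

$$\xi_1=1+s_1,\qquad\xi_k=s_{k-1}+s_k\quad(k\ge2).$$

Conversely, these values of $\xi_k$ give $\lambda_k=s_k$ for any values of the $t_i$. The remaining equations are then

$$t_i-b'(t_i)=S_i\tanh'(t_i),\qquad S_i=\frac1{40}+\frac18\sum_{m=1}^{m_i}\Big(-\frac14\Big)^m.$$

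If $m_i=\infty$, then $S_i=0$ and the solutions form the interval $[-1,1]$. If $m_i<\infty$, then $S_i=\frac1{40}(-\frac14)^{m_i}$, and there is exactly one solution. It satisfies $1<(-1)^{m_i}t_i<2$.

The critical set is therefore nonempty, compact and convex, and $f$ is constant on it. By (i), $f$ is coercive and weakly lower semicontinuous. So it has a minimizer, which is a critical point. This proves (ii) and (iii). ∎

We now choose the chain according to the algorithm. The underlying obstruction, that one cannot select in the limit a value taken infinitely often by a binary sequence, is known in computable analysis [8]. The majority argument that handles randomization is modeled on Jockusch and Soare [14].

**Proposition 1.** *For every algorithm there is a chain with the following property. When the queries are answered with the values and gradients of $f$, the outputs converge weakly to a critical point of $f$ with probability zero.*

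*Proof.* We append links one at a time. Let $f_n$ be the function obtained from (6) by keeping only the terms $k\le n$ of the last series. It depends only on the first $n$ links and on $d_1,\dots,d_{n+1}$. Write $X_j^n,Y_j^n$ for the queries and outputs of the run on $f_n$, and $X_j,Y_j$ for those of the run on $f$. All runs use the same seed.

*Step 1: the directions.* Choose $d_1\in\mathcal R$ arbitrarily. Whenever link $n+1$ is appended ($n\ge0$), choose an unused $d_{n+2}\in\mathcal R$ such that

$$\mathbb P\Big(\max_{j\le n+1}|\langle X_j^n,d_{n+2}\rangle|>2^{-n-6}\Big)\le2^{-n}.\tag{8}$$

This is possible because an orthonormal sequence converges weakly to zero.

*Step 2: the links.* Let $E_1,E_2,\dots$ enumerate the dyadic subintervals of $[0,1]$, viewed as events. Start with two neutral links of weights $1$ and $\frac12$, and with counters $\mu_i=0$ for all $i$. The construction proceeds in rounds. At the start of a round the number of links is even, say $2j$. Call an index $i\le j$ *eligible* if

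$$\mathbb P\Big((-1)^{\mu_i}t_i(Y_j^{2j})>\tfrac12\ \Big|\ E_i\Big)\ge\tfrac23.\tag{9}$$

The round has two parts.

- If there are eligible indices, *select* one with the least value of $i+\mu_i$, and increase $\mu_i$ by one. Append neutral links, repeatedly doubling or repeatedly halving the weight, until the last weight is within a factor $2$ of $2^{-i-\mu_i}$. Then append the link $(2^{-i-\mu_i},(-1)^{\mu_i}/8,i)$.
- In every case, append one or two neutral links, halving the weight each time, so that the number of links is even again.

Condition (C2) holds with $m_i$ equal to the limit of the counter $\mu_i$. The first link and the halving run after it have total weight at most $2$. A non-neutral link of weight $s$, the doubling run before it and the halving run after it have total weight at most $3s$. These groups contain all links, so

$$\sum_ks_k\le2+3\sum_{i,m\ge1}2^{-i-m}=5.$$

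Thus (C1) holds too.

*Step 3: almost surely, $Y_j=Y_j^{2j}$ for all large $j$.* Say that link $k$ is *silent* at $x$ if $a_k(x)<\frac14$. It then contributes nothing to $f(x)$ or $\nabla f(x)$. Since $s_k\ge2^{1-k}$ and $|c_k|\le\frac18$, link $k$ is silent at $x$ whenever $|\xi_k(x)|,|\xi_{k+1}(x)|\le2^{-k-4}$.

By the Borel-Cantelli lemma, almost surely there is an $n_0$ such that the event in (8) occurs for no $n\ge n_0$. We claim that, for each $j\ge0$, all links $k>n_0+j$ are silent at $X_1,\dots,X_j$.

The claim is vacuous for $j=0$. Suppose that it holds for $j$, and let $n\ge n_0+j$. Then $f$ and $f_n$ give the same answers at $X_1,\dots,X_j$, so

$$X_{j+1}=X_{j+1}^n,\qquad Y_{j+1}=Y_{j+1}^n.\tag{10}$$

Taking $k=n+2$, we obtain $|\xi_k(X_{j+1})|\le2^{-k-4}$ for every $k\ge n_0+j+2$. This proves the claim for $j+1$. Now (10) gives $Y_j=Y_j^{2j}$ for all $j>n_0$.

*Step 4: failure.* Let $W$ be the event that $\{Y_j\}_j$ converges weakly to a critical point of $f$, and suppose that $\mathbb P(W)>0$. By the Lebesgue density theorem, $\mathbb P(W\mid E_i)>\frac34$ for some $i$.

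Assume first that $m_i<\infty$. Lemma 4(iii), Step 3 and Fatou's lemma show that $i$ is eligible in all sufficiently late rounds. In each of these rounds, the selected index $i'$ satisfies $i'+\mu_{i'}\le i+m_i$. There are finitely many such pairs $(i',\mu_{i'})$, and each is selected at most once. This is a contradiction.

Assume now that $m_i=\infty$. Let $2j_0<2j_1<\cdots$ be the numbers of links at the start of the rounds in which $i$ is selected, and put $\tau_m=t_i(Y_{j_m}^{2j_m})$. By (9), $\mathbb P((-1)^m\tau_m>\frac12\mid E_i)\ge\frac23$ for every $m$. Hence

$$\mathbb P\big(|\tau_{m+1}-\tau_m|>1\mid E_i\big)\ge\tfrac13\qquad\forall m.$$

With conditional probability at least $\frac13$, infinitely many of these events occur. By Step 3, $\{t_i(Y_j)\}_j$ then diverges. This contradicts $\mathbb P(W\mid E_i)>\frac34$. ∎

**Theorem 2.** *Assume (B). For every algorithm there is an $h\in\mathcal F_L$ such that:*

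*(i) $F_h$ is a strongly convex function minus a smooth function whose gradient has relatively compact range. It is coercive and weakly lower semicontinuous, and the Palais-Smale condition holds;*

*(ii) $\Omega(h)$ is nonempty, compact and convex, and equals $\arg\min F_h$;*

*(iii) the outputs converge weakly to a point of $\Omega(h)$ with probability zero.*

*In particular, $(\phi,g,L)$ is unsolvable.*

*Proof.* Apply Lemma 2 to $C$, and split the orthonormal sequence into two infinite parts $\{e_i\}$ and $\mathcal R$. Put $\delta=\hat\delta/15$ and $\bar x=\hat x+\delta\sum_i2^{1-i}e_i$. Every point of $\bar x+\delta\Delta$ has the form $\hat x+\sum_n\nu_no_n$ with $\nu_n\ge0$ and $\sum_n\nu_n\le(4+11)\delta=\hat\delta$. Therefore $\bar x+\delta\Delta\subseteq C$.

Let $\eta=\varepsilon/M$. For a chain, define

$$h(x)=h_0(x)-\eta\delta^2f\Big(\frac{x-\bar x}\delta\Big),\qquad N(x)=\bar x+\delta\nabla G\Big(\frac{x-\bar x}\delta\Big).$$

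By (2) and Lemma 4(i), $h\in\mathcal F_L$. Moreover, $\nabla h(x)=\nabla h_0(x)-\eta(x-N(x))$, and $N(\mathcal H)$ is a relatively compact subset of $C$.

Put $\Psi=\phi+g-h_0$. This function is convex, $\partial\phi+\partial g-\nabla h_0\subseteq\partial\Psi$, and $C\subseteq\arg\min\Psi$. If $r\in\partial\phi(x)+\partial g(x)-\nabla h(x)$, then $r-\eta(x-N(x))\in\partial\Psi(x)$, while $0\in\partial\Psi(N(x))$. The monotonicity of $\partial\Psi$ gives

$$\eta\|x-N(x)\|\le\|r\|.\tag{11}$$

This proves the Palais-Smale condition. The rest of (i) follows from Lemma 4(i) and the identity

$$F_h=\Psi+\eta\delta^2f\big((\cdot-\bar x)/\delta\big).\tag{12}$$

By (11), every $x\in\Omega(h)$ satisfies $x=N(x)$. Conversely, if $x=N(x)$, then $x\in C\subseteq\Omega(h_0)$ and $\nabla h(x)=\nabla h_0(x)$, so $x\in\Omega(h)$. Thus $\Omega(h)=\bar x+\delta\arg\min f$. These are exactly the points that minimize both terms in (12), which proves (ii).

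The data $h_0,\bar x,\delta,\eta$ do not depend on the chain. After the change of variables $x\mapsto(x-\bar x)/\delta$, the given algorithm therefore becomes an algorithm that queries $f$ and $\nabla f$. Proposition 1 supplies a chain for which (iii) holds. ∎

**Remark 3.** The seed can be used to choose among countably many algorithms, each with positive probability. Hence a single problem satisfying (i) and (ii) defeats all members of any prescribed countable family of algorithms.

**Remark 4.** Two nested limits do solve the problems in Theorem 2. Let $a$ be diffuse. By Lemma 1, almost surely $F_h+\frac1{2m}\|\cdot-a\|^2$ has a unique minimizer $x_m$ for each $m\ge1$. A minimizing sequence is obtained by searching through a countable dense subset of the graph of $\phi+g$ and keeping the best point. It converges weakly to $x_m$. It also converges strongly, because both summands are weakly lower semicontinuous and so each of them converges.

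Furthermore, $F_h(x_m)\to\min F_h$ and $\|x_m-a\|\le\operatorname{dist}(a,\Omega(h))$. Hence $x_m$ converges strongly to the projection of $a$ onto $\Omega(h)$. Theorem 2 shows that no stopping rule for the inner loop can merge the two limits into one.

## 5 Nonexistence of measurable solution rules

We next show that, without weak lower semicontinuity and the Palais-Smale condition, neither nested limits nor stronger oracles help.

Equip $\mathcal F_L$ with the $\sigma$-algebra generated by the evaluations $h\mapsto h(x)$. A *rule* is a measurable map $R:\mathcal F_L\times[0,1]\to\mathcal H$, so it may use complete knowledge of $h$. The map $(h,x)\mapsto(h(x),\nabla h(x))$ is jointly measurable, and hence each output of an algorithm is a rule. The weak limit of a sequence of rules, set to $0$ where it does not exist, is again a rule. Rules thus include procedures with any number of nested limits, such as the towers of algorithms in [7].

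A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. A *branch* is an infinite sequence all of whose finite initial segments lie in the tree. Trees form a compact metrizable space in the product topology. The following fact is due to Becker [6], and we recall a proof.

**Lemma 5.** *No Borel set of trees contains all trees with exactly one branch and omits all trees without branches.*

*Proof.* Suppose that $E$ is such a set. Every Borel set $S\subseteq2^{\mathbb N}$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$ [15, Theorem 13.7]. Hence there is a closed set $P\subseteq2^{\mathbb N}\times\mathbb N^{\mathbb N}$ whose section $P_a$ is a singleton for $a\in S$ and is empty otherwise.

Let $T(a)$ consist of the finite sequences $\sigma$ such that $(a|_k,\sigma)$, where $k$ is the length of $\sigma$, extends to a point of $P$. The map $T$ is continuous, and the branches of $T(a)$ are the elements of $P_a$. Thus $S=T^{-1}(E)$. Every Borel subset of $2^{\mathbb N}$ would then belong to the Borel class of $E$. This contradicts the strictness of the Borel hierarchy [15, Theorem 22.4]. ∎

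**Theorem 3.** *Let $\phi$ and $g$ be continuous convex quadratic forms such that $\phi+g=\frac12\langle A\cdot,\cdot\rangle$ is strongly convex, and let $L>\min\sigma_{\rm ess}(A)$. For every rule $R$ there is an $h\in\mathcal F_L$ such that $F_h$ is coercive, its only stationary point is its global minimizer $x^*$, and $\mathbb P(R(h,\omega)=x^*)=0$.*

*Proof.* *Step 1: encoding a tree.* Index an orthonormal basis $\{e_\sigma\}$ of $\ell^2$ by the nonempty finite sequences. For $\sigma$ of length $k$, put $x_\sigma=\sum_{j=1}^k8^{-j}e_{\sigma|_j}$. Let $U_\sigma$ be the closed ball with center $x_\sigma$ and radius $\varrho_k=8^{-k}/4$.

These balls lie in the closed unit ball $\mathbb B$, and $U_{\sigma'}\subseteq U_\sigma$ whenever $\sigma'$ extends $\sigma$. Centers indexed by distinct sequences of length $k$ are at distance at least $\sqrt2\,8^{-k}>4\varrho_k$.

Take a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi^{-1}(1)=[0,1]$ and $\chi=0$ on $[4,\infty)$. For a tree $T$, define

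$$\theta_T(x)=\sum_{k\ge1}128^{-k}\Big(1-\sum_{\sigma\in T,\ |\sigma|=k}\chi\big(\|x-x_\sigma\|^2/\varrho_k^2\big)\Big).$$

The terms of each inner sum have uniformly separated supports. So $0\le\theta_T\le1$, and the first two derivatives of $\theta_T$ are bounded uniformly in $T$. Also, $\theta_T(x)$ is continuous in $T$.

We have $\theta_T(x)=0$ exactly when, for every $k$, the point $x$ lies in some $U_\sigma$ with $\sigma\in T$ of length $k$. The zeros of $\theta_T$ therefore correspond bijectively to the branches of $T$.

*Step 2: turning zeros into critical points.* For $(x,u)\in\ell^2\times L^2(0,1)$, write $\theta=\theta_T(x)$ and $s=\int_0^1\tau u(\tau)\,d\tau$. With the Huber function $b$ of Section 4, set

$$f_T(x,u)=\tfrac12\operatorname{dist}(x,\mathbb B)^2+\Big[\tfrac12\int_0^1\tau u(\tau)^2d\tau-\theta\tanh s+\tfrac14\theta^2\Big]+\tfrac14b\big(\|u\|^2-2\theta^2\big).$$

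By the Cauchy-Schwarz inequality, the bracket is at least $(|s|-\theta/2)^2$. Thus $f_T$ is nonnegative and coercive. Its gradient has a Lipschitz constant $M'\ge1$ independent of $T$. For the last term, this uses the fact that $b'(\|u\|^2-2\theta^2)=1$ when $\|u\|^2\ge3$.

With $\lambda=\frac12b'(\|u\|^2-2\theta^2)\in[-\frac12,\frac12]$, the equation $\nabla_uf_T=0$ reads

$$(\tau+\lambda)u(\tau)=\theta\tanh'(s)\,\tau\qquad\text{for almost every }\tau\in(0,1).$$

If $\lambda<0$, then $\theta>0$ and $u$ has a pole at $\tau=-\lambda$, which is impossible in $L^2$. If $\lambda\ge0$, then $\|u\|^2\ge2\theta^2$, whereas the equation gives $|u|\le\theta$. Hence $\theta=0$ and $u=0$. Conversely, $f_T$ vanishes at such points. So the critical points of $f_T$ are global minimizers, and they correspond bijectively to the branches of $T$.

*Step 3: the DC problems.* Choose $\varepsilon>0$ with $A\ge\varepsilon\operatorname{Id}$ and $\min\sigma_{\rm ess}(A)<L-\varepsilon$. Define $B=\min\{A,L-\varepsilon\}$ by the functional calculus. Then

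$$\varepsilon\operatorname{Id}\le B\le(L-\varepsilon)\operatorname{Id},\qquad A-B\ge0,\qquad\dim\ker(A-B)=\infty.\tag{13}$$

Identify $V=\ker(A-B)$ isometrically with $\ell^2\times L^2(0,1)$, and let $P_V$ be the orthogonal projection onto $V$. Put

$$h_T(y)=\tfrac12\langle By,y\rangle-\frac\varepsilon{M'}\Big(f_T(P_Vy)+\tfrac12\|y-P_Vy\|^2\Big).$$

By (2), $h_T\in\mathcal F_L$. The objective $F_{h_T}$ is the sum of $\frac\varepsilon{M'}f_T$ on $V$ and a strongly convex quadratic form on $V^\perp$. It is coercive, and its stationary points are global minimizers corresponding bijectively to the branches of $T$.

The map $T\mapsto h_T$ is measurable. By Fubini's theorem, the set

$$E=\big\{T:\ \mathbb P\big(\nabla F_{h_T}(R(h_T,\omega))=0\big)>0\big\}$$

is Borel. It omits all trees without branches. By Lemma 5, it also omits some tree $T$ with exactly one branch. Take $h=h_T$. ∎

## 6 Applications

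### 6.1 Exact thresholds

Assumptions (A) and (B) are complementary for the three families of the introduction.

**Theorem 4.** *In each of the following cases, $(\phi,g,L)$ is solvable when the stated condition holds. Otherwise it is unsolvable, and all conclusions of Theorem 2 apply.*

*(a) $\phi$ and $g$ are continuous convex quadratic forms, and $\phi+g=\frac12\langle A\cdot,\cdot\rangle$ is strongly convex. The condition is $L\le\min\sigma_{\rm ess}(A)$.*

*(b) $\phi=\rho\|\cdot\|^2$ with $\rho>0$, and $g=\iota_C$ with $C$ nonempty, closed and convex. The condition is that $L\le2\rho$ or $C$ is boundedly compact.*

*(c) $\mathcal H=L^2(0,1)$, $\phi(x)=\int_0^1j(x(\tau))\,d\tau$ and $g=0$. Here $j:\mathbb R\to(-\infty,+\infty]$ is convex and lower semicontinuous, and its domain has nonempty interior. On that interior, $j$ is $C^2$ apart from finitely many points, and $\mu:=\inf j''>0$. The condition is $L\le\mu$.*

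*Proof.* (a) Let $A_1,A_2$ be the Hessians of $\phi,g$. If $L\le\min\sigma_{\rm ess}(A)$, then the negative part of $A-L\operatorname{Id}$ is compact. The quadratic form in (A) is then the sum of a convex form and a weakly continuous one, so (A) holds with balls $D_m$. Otherwise, take $B$ as in (13). Then (B) holds with $h_0=\frac12\langle B\cdot,\cdot\rangle$ and $C=\ker(A-B)$.

(b) Take $A_1=2\rho\operatorname{Id}$, $A_2=0$ and $D_m=\{x\in C:\|x\|\le m\}$. If the condition holds, then either the form in (A) is convex or the sets $D_m$ are compact. In both cases (A) holds. Otherwise (B) holds with $h_0=\rho\|\cdot\|^2$ and $\varepsilon=\min\{2\rho,L-2\rho\}$.

(c) If $L\le\mu$, then (A) holds with $A_1=\mu\operatorname{Id}$, $A_2=0$ and balls $D_m$. Otherwise choose $\varepsilon\in(0,\mu]$ with $\mu<L-\varepsilon$. There is a nondegenerate compact interval $I$ near which $j$ is $C^2$ with $j''\le L-\varepsilon$. Let $j_0\in C^1(\mathbb R)$ equal $j$ on $I$ and satisfy $j_0''=\varepsilon$ outside $I$. Then $j-j_0$ is convex and vanishes on $I$. So (B) holds with $h_0(x)=\int_0^1j_0(x(\tau))\,d\tau$ and the bounded noncompact set $C=\{x:\ x(\tau)\in I\text{ a.e.}\}$.

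Theorems 1 and 2 complete the proof. ∎

### 6.2 Sparse regularization

The experiments in [11] use an $\ell^1$ penalty. Consider the convex part $\rho\|x\|^2+\lambda\|x\|_1$, with $\rho,\lambda>0$, in its two usual infinite-dimensional forms.

On $\ell^2$, the penalty has a subgradient only at finitely supported sequences. Thus (A) holds with $D_m$ equal to the ball of radius $m$ in the first $m$ coordinates. Algorithm 1 converges strongly, with probability one, for every $L$ and every problem that has a stationary point.

On $L^2(0,1)$, Theorem 4(c) applies with $j(t)=\rho t^2+\lambda|t|$, with or without a nondegenerate box constraint. A convergent algorithm exists exactly when $L\le2\rho$, that is, when all problems in the class are convex.

We do not claim that (A) and (B) cover every triple $(\phi,g,L)$. A necessary and sufficient condition for arbitrary convex $\phi$ and $g$ remains open.
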